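# Minimax Estimation of Maximum Mean Discrepancy for Every Integrable Kernel and Every Reference Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Mean Discrepancy (MMD) is known to have minimax rate $n^{-1/2}+m^{-1/2}$ when the kernel is bounded and the two distributions are essentially unrestricted. We determine the minimax error when both distributions have bounded densities with respect to a given reference distribution. Our upper and lower bounds agree up to absolute constants for every sample space, reference distribution, integrable kernel and pair of sample sizes, at every confidence level of at least 90%. The lower bound of Tolstikhin, Sriperumbudur and Schölkopf follows as a special case, with a better constant. We deduce that the parametric rate is attainable exactly when the centered kernel is square integrable. We also obtain an explicit rate for radial kernels on the cube, singular ones included.

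## 1 Introduction

A positive definite kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$ represents a distribution $P$ by its kernel mean $\mu_P=\int k(\cdot,x)\,dP(x)$. The resulting distance between distributions is the Maximum Mean Discrepancy [9]:

$$\mathrm{MMD}_k^2(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal H}^2=\iint k\;d(P-Q)\,d(P-Q).$$

In applications it is estimated from independent samples $(X_i)_{i=1}^n\sim P^n$ and $(Y_i)_{i=1}^m\sim Q^m$, usually by the MMD between the empirical measures, $\mathrm{MMD}_{n,m}$. The *minimax error* over a class $\mathcal P$ at confidence $1-\delta$ is

$$R_\delta(\mathcal P):=\inf\Big\{\epsilon>0:\ \text{some estimator }\hat F\text{ has }\sup_{P,Q\in\mathcal P}P^n\times Q^m\big\{|\hat F-\mathrm{MMD}_k(P,Q)|>\epsilon\big\}\le\delta\Big\}.$$

Throughout, $0<\delta\le1/10$, $L:=\log(1/\delta)$ and $N:=\min\{n,m\}$.

**Worst-case estimation of MMD.** Tolstikhin, Sriperumbudur and Schölkopf [17] considered radial kernels $k(x,y)=\int e^{-t|x-y|^2}d\nu(t)$ with finite $\nu$, and the class $\mathcal P_{\rm sm}$ of all distributions on $\mathbb R^d$ with $C^\infty$ densities. Their main result [17, Theorem 2] states that if $\nu([t_0,t_1])\ge\beta>0$ for some $0<t_0\le t_1<\infty$, then

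$$\inf_{\hat F}\sup_{P,Q\in\mathcal P_{\rm sm}}P^n\times Q^m\Big\{|\hat F-\mathrm{MMD}_k(P,Q)|\ge\frac1{20}\sqrt{\frac{\beta t_0}{e\,t_1N}}\Big\}\ge\frac1{14}.\tag{1}$$

A lower bound of order $N^{-1/2}$ was later proved for the exponential kernel [4]. Cribeiro-Ramallo, Kalinke and Szabó [6] proved one for characteristic kernels on general topological spaces, asymptotically and with an unspecified constant. These results leave open a question raised in [17]: how does the error depend on the kernel, the space and the class $\mathcal P$?

**Estimation near a given distribution.** The closest work is that of Gogolashvili [8] on the kernel Stein discrepancy with a fixed target. For Stein kernels whose covariance operator $\Sigma$ has finite trace, and for all sufficiently large $n$, it identifies the risk scale $\sqrt{\|\Sigma\|_{\rm HS}/n}$ and shows that the empirical estimator can miss it. The same scale governs the testing of a Gaussian mean [2]. Related problems include local minimax testing of multinomials [5] and estimation of quadratic Fourier functionals over ellipsoids [16]. We will see that for a general kernel at a given sample size, no function of the covariance spectrum can describe the minimax error.

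**Contributions.** Our main result, Theorem 2, determines $R_\delta$ up to absolute constants over the distributions whose density with respect to an arbitrary $P_0$ lies in $[1-r,1+r]$. The kernel only has to be integrable, and there is no condition on the sample sizes. The theorem implies (1) (Corollary 3) and the lower bounds for MMD in [6] and for the Stein discrepancy in [8] (Corollary 4). It also gives the sharp dependence on dimension, bandwidth and confidence, as well as rates slower than $N^{-1/2}$ (Theorems 1 and 5). Section 2 states the results and Section 3 proves them, with two computations deferred to the appendices.

**Notation.** Fix a probability space $(\mathcal X,P_0)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P_0)$, or of another Hilbert space when the context requires it. The Euclidean norm is $|\cdot|$. Let $\mathcal B$ be the space of bounded measurable functions with $\int f\,dP_0=0$.

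A symmetric $k\in L^1(P_0\times P_0)$ is *admissible* if

$$\mathcal E(f):=\iint k(x,y)f(x)f(y)\,dP_0(x)\,dP_0(y)\ge0\quad\text{for all }f\in\mathcal B.$$

This covers all positive definite kernels with $\int\sqrt{k(x,x)}\,dP_0<\infty$, as well as integrable energy and Riesz kernels. For $0<r\le1$ put

$$P_f:=(1+f)P_0,\qquad\mathcal P_r:=\{P_f:\ f\in\mathcal B,\ |f|\le r\},$$

so that $\mathrm{MMD}_k(P_f,P_g)=\mathcal E(f-g)^{1/2}$. The class $\mathcal P_1$ consists of all $P$ with $dP/dP_0\le2$. For a Hilbert–Schmidt operator $A$, set

$$\psi(A)^2:=\frac{L\|A\|_{\rm op}+\sqrt L\,\|A\|_{\rm HS}}N.$$

The constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

## 2 Main results

We begin with a Gaussian example, which shows what the worst-case bound (1) does not capture. It is proved in Section 3.4.

**Theorem 1.** *Let $P_0=\mathcal N(0,I_d)$ and $k(x,y)=\exp(-|x-y|^2/(2d))$. For all $d,n,m\ge1$,*

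$$R_\delta(\mathcal P_1)^2\asymp\frac1d\min\Big\{1,\frac{L+\sqrt{dL}}N\Big\}.$$

*In contrast, when $P=Q=P_0$ the error of $\mathrm{MMD}_{n,m}$ is at least $1/(6\sqrt N)$ with probability $1-O(1/d)$.*

For fixed $\delta$ and large $d$, the empirical estimator therefore loses a factor of order at least $d^{1/4}$. A gap of this size was found for Stein kernels in [8]. When $N\ll\sqrt d$, the Hilbert–Schmidt scale $d^{-1/4}N^{-1/2}$ is itself too large.

The general answer is given by a variational problem. Let $h(u):=\min\{u,u^2\}$. A finite family of nonzero, pairwise orthogonal functions $f_j\in\mathcal B$ is *feasible* if

$$\sum_jf_j(x)^2\le r^2\ \text{ for all }x\qquad\text{and}\qquad\sum_jh\big(N\|f_j\|^2\big)\le L.\tag{2}$$

The first constraint reflects the bound on the densities. The second limits how visible a random combination of the $f_j$ is in $N$ observations. Define

$$\rho^2:=\sup\Big\{\sum_j\mathcal E(f_j):\ (f_j)\text{ feasible}\Big\}.$$

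Since $|\sum_jf_j(x)f_j(y)|\le r^2$, we have $\rho^2\le r^2\|k\|_{L^1}<\infty$. The next theorem is our main result.

**Theorem 2.** *For every $(\mathcal X,P_0)$, every admissible $k$, all $n,m\ge1$, $0<r\le1$ and $0<\delta\le1/10$,*

$$\frac{\rho}{13}\ \le\ R_\delta(\mathcal P_r)\ \le\ 300\,\rho.$$

Four remarks clarify its scope.

*(a) Smooth densities.* Suppose $P_0$ has a $C^\infty$ density on $\mathbb R^d$. Then $R_\delta(\mathcal P_r\cap\mathcal P_{\rm sm})=R_\delta(\mathcal P_r)$. To see this, mollify $f$ to get smooth $f_i\to f$ almost everywhere with $|f_i|\le r$. Replace $f_i$ by $r(f_i-c_i)/(r+|c_i|)$, where $c_i=\int f_i\,dP_0$. By dominated convergence the corresponding distributions tend to $P_f$ in total variation and in MMD. A guarantee with error $\epsilon$ on the smooth members thus extends to $\mathcal P_r$ with any error larger than $\epsilon$.

*(b) Other density bounds.* For the class $\{dP/dP_0\le B\}$ with $B\ge2$, take $r=1$. The lower bound holds by inclusion, and the proof of the upper bound gives $150B\rho$.

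*(c) One sample.* The lower bound fixes one of the two distributions at $P_0$. The theorem therefore also holds for estimating $\mathrm{MMD}_k(P,P_0)$, with $N=n$. This includes the kernel Stein discrepancy.

*(d) The spectrum does not determine the error.* Let $k(x,y)=\varphi(x)\varphi(y)$, where $\varphi=\pm p^{-1/2}$ on two sets of mass $p/2$ each and $\varphi=0$ elsewhere. The only nonzero eigenvalue is $1$ for every $p$. Yet for $r=1$ we have $\rho^2=\min\{p,L/N\}$. Indeed, $\|k\|_{L^1}=p$, Bessel's inequality gives $\rho^2\le L/N$, and a multiple of $\varphi$ attains the minimum.

A reference distribution with two distant bumps recovers the main theorem of [17].

**Corollary 3.** *Let $k$ be radial with finite $\nu$, and suppose $\nu_+:=\nu((0,\infty))>0$. For all $d,n,m\ge1$,*

$$\inf_{\hat F}\sup_{P,Q\in\mathcal P_{\rm sm}}P^n\times Q^m\Big\{|\hat F-\mathrm{MMD}_k(P,Q)|\ge\frac1{19}\sqrt{\nu_+\min\{1,L/N\}}\Big\}\ge\delta.$$

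Taking $\delta=1/14$ gives (1) without the factor $\sqrt{t_0/(et_1)}$. This also closes a gap in [17]. The proof there requires, in its inequality (11), that a certain quantity be at most $1$. That quantity equals $\mathbb Ee^W$ for a centered nondegenerate $W$, so it exceeds $1$.

Next we characterize the parametric regime. Let

$$k_0(x,y):=k(x,y)-\int k(x,\cdot)\,dP_0-\int k(\cdot,y)\,dP_0+\iint k\,dP_0\,dP_0.$$

When $k_0\in L^2(P_0\times P_0)$, let $K$ be its integral operator on $L^2(P_0)$.

**Corollary 4.** *(i) For admissible $k$ and fixed $r,\delta$,*

$$\liminf_{N\to\infty}N\rho^2\ge\sqrt L\,\|k_0\|_{L^2}\in[0,\infty].$$

*If $k_0\in L^2$, then $\rho\le\psi(K)$ for every $N$. Hence $R_\delta(\mathcal P_r)=O(N^{-1/2})$ if and only if $k_0\in L^2$.*

*(ii) Let $k$ be positive definite with separable RKHS and $\sup_xk(x,x)\le\kappa$. If $Nr^2\|K\|_{\rm op}\ge4\kappa L>0$, then $R_\delta(\mathcal P_r)\asymp\psi(K)$. This order is attained by an estimator that does not depend on $P_0$ or $r$.*

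Finally we evaluate $\rho$ for radial kernels on the cube. Consider

$$k(x,y)=\int_{(0,\infty)}\big(e^{-t|x-y|^2}-\mathbf 1\{t\le1\}\big)\,d\nu(t),\qquad0<\int\min\{t,t^{-d/2}\}\,d\nu(t)<\infty.\tag{3}$$

Additive constants do not affect the MMD, so (3) includes all universal kernels of [17]. It also allows infinite $\nu$. The spectral density of $k$ is $S(|\omega|)$, where

$$S(u):=\int(\pi/t)^{d/2}e^{-\pi^2u^2/t}\,d\nu(t).$$

**Theorem 5.** *Let $P_0$ be uniform on $[0,1]^d$, let $k$ be given by (3), and let $N\ge L$. Put*

$$a:=\int_0^1u^{d+1}S(u)\,du,\qquad b^2:=\sum_{j=1}^{\lfloor N^2/L\rfloor}S(j^{1/d})^2.$$

*Then, with constants depending only on $d$,*

$$R_\delta(\mathcal P_1)^2\asymp\frac{aL+b\sqrt L}N.$$

The Gaussian kernel with bandwidth $\eta$ has $S(u)=(2\pi\eta^2)^{d/2}e^{-2\pi^2\eta^2u^2}$. The Riesz kernel $|x-y|^{-s}$ has $S(u)\propto u^{s-d}$. For fixed $\delta$, $d$ and $s$ this gives the following rates.

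| Kernel | Order of $R_\delta(\mathcal P_1)$ |
|---|---|
| Gaussian, $\eta\le1$ | $\min\{\eta^{d/2},\ \eta^{d/4}N^{-1/2}\}$ |
| Riesz, $0<s<d/2$ | $N^{-1/2}$ |
| Riesz, $s=d/2$ | $N^{-1/2}(\log N)^{1/4}$ |
| Riesz, $d/2<s<d$ | $N^{-(d-s)/d}$ |

In particular, the Coulomb kernel ($s=d-2$) has rate $N^{-2/d}$ for $d\ge5$.

## 3 Proofs

We first collect the tools. Let $\xi,\zeta$ be independent standard Gaussian vectors in $\mathbb R^J$, and let $\Psi:\mathbb R^J\to\mathbb R$ be $\ell$-Lipschitz.

* **Maurey–Pisier inequality** [13, Theorem 2.2]. If $\Psi$ is $C^1$ and $\mathbb E\Psi(\xi)=0$, then $\mathbb Ee^{\Psi(\xi)}\le\mathbb E\exp\big(\frac\pi2\nabla\Psi(\xi)\cdot\zeta\big)$.
* **Gaussian isoperimetry** [3, Chapter 10]. If $\mathbb P\{\Psi(\xi)\le c\}\ge1/2$, then $\mathbb P\{\Psi(\xi)>c+\ell t\}\le\mathbb P\{\xi_1>t\}$ for all $t\ge0$.

The upper bound uses the following lemma, proved in Appendix A.

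**Lemma 6.** *Let $V_1,\dots,V_N$ be i.i.d. square integrable vectors in a separable Hilbert space, with mean $\theta$ and covariance $\Sigma$. If $N\ge68L$, there is an estimator $\hat F$, depending only on the data and $\delta$, such that $\big|\hat F-\|\theta\|\big|\le105\,\psi(\Sigma)$ with probability at least $1-\delta$.*

Call a member of a feasible family *large* if $N\|f_j\|^2>1$, and *small* otherwise. By (2),

$$\sum_{\rm large}\|f_j\|^2\le\frac LN,\qquad\sum_{\rm small}\|f_j\|^4\le\frac L{N^2}.\tag{4}$$

Use the operator norm for the large members and Cauchy–Schwarz for the small ones. This gives, for every Hilbert–Schmidt $A$,

$$\sum_j\langle f_j,Af_j\rangle\le\psi(A)^2.\tag{5}$$

### 3.1 Proof of Theorem 2: lower bound

By symmetry assume $N=n$, and fix $Q=P_0$. Suppose $\hat F$ has error at most $\epsilon$ with probability at least $1-\delta$ throughout $\mathcal P_r$. We must show $\rho\le13\epsilon$.

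**Step 1: fuzzy hypotheses.** We use Ingster's second moment method [11]. Let $g$ be a random element of $\mathcal B$ with $|g|\le r$, and let $g'$ be an independent copy. We claim that

$$\mathbb Ee^{N\langle g,g'\rangle}\le e^{sL}\quad\Longrightarrow\quad\mathbb P\{\mathcal E(g)>4\epsilon^2\}\le\frac{\delta^{(1-s)/2}}{1-\delta}.\tag{6}$$

The likelihood ratio of the mixture $\mathbb E[P_g^n\times P_0^m]$ with respect to $P_0^{n+m}$ has second moment $\mathbb E(1+\langle g,g'\rangle)^N\le e^{sL}$. The event $\{\hat F>\epsilon\}$ has probability at most $\delta$ under $P_0^{n+m}$. By Cauchy–Schwarz its probability under the mixture is at most $\delta^{(1-s)/2}$. On the other hand, it has probability at least $1-\delta$ under $P_g^n\times P_0^m$ whenever $\mathcal E(g)>4\epsilon^2$. This proves (6).

The bound in (6) is below $1$ for $s=1/2$, and below $1/2$ for $s=1/4$. Applying the first case to a rescaled deterministic function gives

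$$\mathcal E(g)\le4\epsilon^2\max\Big\{\frac{\|g\|_\infty^2}{r^2},\frac{2N\|g\|^2}L\Big\}\qquad\text{for all }g\in\mathcal B.\tag{7}$$

**Step 2: a bounded random perturbation.** Let $f_1,\dots,f_J$ be feasible, and put $U\xi:=\sum_j\xi_jf_j$. This Gaussian perturbation need not define a density, so we round it. With $\Pi u:=u-\int u\,dP_0$, define

$$w:=\exp\Big(\frac{\sum_jf_j^2}{2r^2}-\frac12\Big)\le1,\qquad g_\xi:=\frac r2\,\Pi\Big(w\sin\frac{U\xi}r\Big).$$

Then $g_\xi\in\mathcal B$, $|g_\xi|\le r$ and $g_{-\xi}=-g_\xi$. Gaussian integration by parts gives, pointwise,

$$\mathbb E\Big[\xi_j\sin\frac{U\xi}r\Big]=\frac{f_j}r\exp\Big(-\frac{\sum_if_i^2}{2r^2}\Big).$$

The weight $w$ cancels the dependence of the exponential on $x$, so $\mathbb E[\xi_jg_\xi]=f_j/(2\sqrt e)$. Expanding the nonnegative quantity $\mathbb E\,\mathcal E\big(g_\xi-U\xi/(2\sqrt e)\big)$ yields

$$\sum_j\mathcal E(f_j)\le4e\,\mathbb E\,\mathcal E(g_\xi).\tag{8}$$

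Projecting a rounded Gaussian process onto its linear part is Rietz's idea for Grothendieck's inequality [15]; see also [1]. We apply (8) separately to the large and the small members of a feasible family.

**Step 3: large members.** By (4), $\mathbb E\|g_\xi\|^2\le\frac14\mathbb E\|U\xi\|^2\le L/(4N)$. Bounding the maximum in (7) by a sum gives $\mathbb E\,\mathcal E(g_\xi)\le6\epsilon^2$.

**Step 4: small members.** Now $\gamma_j:=\|f_j\|^2\le1/N$ and $\sum_j\gamma_j^2\le L/N^2$. The derivative of $\xi\mapsto g_\xi$ in direction $\zeta$ is

$$D_\xi\zeta=\tfrac12\Pi\big(w\cos(U\xi/r)\,U\zeta\big).$$

Since $g_\xi$ is odd in $\xi$, we may apply the Maurey–Pisier inequality first in $\xi$ and then in an independent copy $\xi'$:

$$\mathbb Ee^{N\langle g_\xi,g_{\xi'}\rangle}\le\mathbb Ee^{\zeta^\top H\zeta'},\qquad H:=\frac{\pi^2N}4D_\xi^*D_{\xi'}.$$

The projection $\Pi$ and multiplication by $w\cos(\cdot)$ are contractions of $L^2(P_0)$, and the $f_j$ are orthogonal. Hence $H_{ij}=\frac{\pi^2N}{16}\sqrt{\gamma_i\gamma_j}\,W_{ij}$ for a matrix $W$ with $\|W\|_{\rm op}\le1$. Put $q:=\pi^4/256<0.381$. Using $\gamma_i\gamma_j\le(\gamma_i^2+\gamma_j^2)/2$ we obtain

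$$\|H\|_{\rm op}^2\le q,\qquad\|H\|_{\rm HS}^2\le qN^2\sum_j\gamma_j^2\le qL.$$

By concavity of the logarithm, $1-x\ge(1-q)^{x/q}$ on $[0,q]$. Therefore

$$\mathbb E_{\zeta,\zeta'}e^{\zeta^\top H\zeta'}=\det(I-H^\top H)^{-1/2}\le(1-q)^{-L/2}\le e^{L/4}.$$

By (6), the function $\Psi(\xi):=\mathcal E(g_\xi)^{1/2}$ is at most $2\epsilon$ with probability at least $1/2$.

To pass from the median to the mean, we use the assumed estimator a second time. We have

$$\|g_\xi-g_{\xi'}\|_\infty\le r|\xi-\xi'|,\qquad\|g_\xi-g_{\xi'}\|^2\le\frac{|\xi-\xi'|^2}{4N}.$$

Since $\mathcal E^{1/2}$ is a seminorm, (7) shows that $\Psi$ is $2\epsilon$-Lipschitz. Gaussian isoperimetry now gives

$$\mathbb E\,\mathcal E(g_\xi)\le4\epsilon^2\,\mathbb E\big(1+\max\{\xi_1,0\}\big)^2=4\epsilon^2\Big(\frac32+\sqrt{\frac2\pi}\Big)\le9.2\,\epsilon^2.$$

Combining Steps 3 and 4 with (8), every feasible family satisfies $\sum_j\mathcal E(f_j)\le4e\,(6+9.2)\,\epsilon^2\le169\,\epsilon^2$. ∎

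### 3.2 Proof of Theorem 2: upper bound

Write $P=P_f$, $Q=P_g$ and $v=f-g$, so that $|v|\le2r$. If $N<68L$, the single function $v/(2\sqrt{68})$ satisfies (2). Then $\mathrm{MMD}_k(P,Q)\le17\rho$, and $\hat F=0$ suffices. Assume from now on that $N\ge68L$.

**Step 1: reduction to finite dimension.** Fix $\alpha>0$. Step functions on rectangles are dense in $L^1(P_0\times P_0)$. Hence there is a finite partition of $\mathcal X$ into cells of positive mass such that $\|k-\bar k\|_{L^1}\le\alpha$, where a bar denotes averaging over cells in each variable. Since $\mathcal E(\bar v)=\iint\bar k(x,y)v(x)v(y)\,dP_0\,dP_0$,

$$\big|\mathcal E(v)^{1/2}-\mathcal E(\bar v)^{1/2}\big|\le2\sqrt\alpha.\tag{9}$$

Let $\mathcal V\subset\mathcal B$ be the space of functions constant on cells. Let $\bar K\succeq0$ be the operator on $\mathcal V$ with $\langle u,\bar Ku\rangle=\mathcal E(u)$.

**Step 2: duality.** We define two compact convex sets of positive semidefinite operators on $\mathcal V$.

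* $\mathcal D$ contains the operators with $\langle u,Du\rangle=\int u^2p\,dP_0$, where $p\ge0$ is constant on cells and $\int p\,dP_0\le\rho^2/r^2$.
* $\mathcal A$ contains the operators $A\succeq0$ with $\|A\|_{\rm op}\le\rho^2N/L$ and $\|A\|_{\rm HS}\le\rho^2N/\sqrt L$.

We claim that $\bar K\preceq D+A$ for some $D\in\mathcal D$ and $A\in\mathcal A$. The argument adapts the Hahn–Banach proof of Grothendieck–Pietsch domination [14].

Suppose the claim fails. Then $\bar K$ can be strictly separated from the closed convex set $\{D+A-B:D\in\mathcal D,\ A\in\mathcal A,\ B\succeq0\}$. The separating operator $G$ must be nonzero and positive semidefinite, and

$$\operatorname{tr}(\bar KG)>\max_{\mathcal D}\operatorname{tr}(DG)+\max_{\mathcal A}\operatorname{tr}(AG).\tag{10}$$

Write $G=\sum_jf_j\otimes f_j$ with nonzero orthogonal $f_j\in\mathcal V$. Rescale $G$ so that (2) holds and at least one of its constraints is tight. The left side of (10) is then at most $\rho^2$.

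If $\sum_jf_j^2=r^2$ on a cell $E$, the choice $p=\rho^2\mathbf 1_E/(r^2P_0(E))$ gives $\operatorname{tr}(DG)=\rho^2$. Otherwise $\sum_jh(N\gamma_j)=L$, where $\gamma_j=\|f_j\|^2$, and we take

$$A=\frac{\rho^2N}L\sum_j\min\{1,N\gamma_j\}\,\frac{f_j\otimes f_j}{\gamma_j}.$$

This operator lies in $\mathcal A$ because $\min\{1,u\}^2\le h(u)$. It has $\operatorname{tr}(AG)=\rho^2$ because $u\min\{1,u\}=h(u)$. Both cases contradict (10), which proves the claim.

**Step 3: a new feature map.** We argue as in Douglas's lemma [7]. Since $\bar K\preceq D+A$, the map $(D^{1/2}u,A^{1/2}u)\mapsto\bar K^{1/2}u$ is a well-defined contraction on a subspace of $\mathcal V\oplus\mathcal V$. Extending it by zero on the orthogonal complement gives contractions $C_1,C_2$ with

$$\bar K^{1/2}=C_1D^{1/2}+C_2A^{1/2}.$$

Put $T:=C_2A^{1/2}$. Then $\psi(TT^*)^2\le\psi(A)^2\le2\rho^2$. Since $|\bar v|\le2r$,

$$\big|\mathcal E(\bar v)^{1/2}-\|T\bar v\|\big|\le\|D^{1/2}\bar v\|\le2\rho.\tag{11}$$

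**Step 4: the estimator.** Let $e_x\in\mathcal V$ represent evaluation at $x$, so that $\langle e_x,u\rangle=u(x)$ for $u\in\mathcal V$. If $X\sim P_f$, then $\mathbb Ee_X=\bar f$ and $\mathbb E\langle e_X,u\rangle^2\le2\|u\|^2$. The vectors

$$V_i:=T(e_{X_i}-e_{Y_i}),\qquad i\le N,$$

are therefore i.i.d. with mean $T\bar v$ and covariance at most $4TT^*$. Note that $T$ does not depend on $P$ or $Q$.

Lemma 6 estimates $\|T\bar v\|$ to within $105\sqrt8\,\rho\le297\rho$ with probability at least $1-\delta$. By (9) and (11), the total error is at most $299\rho+2\sqrt\alpha$. Letting $\alpha\to0$ finishes the proof. ∎

### 3.3 Proofs of Corollaries 3 and 4

**Corollary 3.** Let $P_0=(P_++P_-)/2$, where $P_\pm$ have smooth densities supported in disjoint balls around points $x_\pm$. Take $r=1$. The function $f$ equal to $\pm\sqrt{\min\{1,L/N\}}$ on the two balls is feasible, and

$$\mathcal E(f)=\tfrac14\min\{1,L/N\}\,\mathrm{MMD}_k^2(P_+,P_-).$$

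As the balls shrink, the last factor tends to $2\int(1-e^{-t|x_+-x_-|^2})\,d\nu(t)$. This in turn tends to $2\nu_+$ as $|x_+-x_-|\to\infty$. The claim follows from Theorem 2 and remark (a), since $13\sqrt2<19$. ∎

**Corollary 4.** (i) The bound $\rho\le\psi(K)$ is (5). For the lower bound, fix a finite partition with $\bar K\ne0$. Let $\lambda_j$ be the nonzero eigenvalues of $\bar K$, with orthonormal eigenfunctions $\varphi_j$. The family

$$f_j=\Big(\frac{\sqrt L\,\lambda_j}{N\|\bar K\|_{\rm HS}}\Big)^{1/2}\varphi_j\tag{12}$$

satisfies the second constraint of (2), and satisfies the first for large $N$. Its value is $\sqrt L\,\|\bar K\|_{\rm HS}/N$. Now $\|\bar K\|_{\rm HS}=\|\bar k_0\|_{L^2}$, and $\bar k_0\to k_0$ almost everywhere along a suitable sequence of partitions. Fatou's lemma gives the claim.

(ii) Let $(\lambda_j,u_j)$ be the nonzero eigenpairs of the covariance $\Sigma_0$ of $k(\cdot,X)$ under $P_0$, in decreasing order. Then $K$ has the same nonzero eigenvalues, with orthonormal eigenfunctions

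$$\varphi_j(x)=\lambda_j^{-1/2}\langle u_j,k(\cdot,x)-\mu_{P_0}\rangle_{\mathcal H},\qquad\text{and}\qquad\sum_j\lambda_j\varphi_j^2\le4\kappa.$$

Under the stated condition, every finite part of (12), with $K$ in place of $\bar K$, is feasible. So is the single function $\sqrt{L/N}\,\varphi_1$. Hence $\psi(K)^2/2\le\rho^2\le\psi(K)^2$.

For the estimator, use $0$ if $N<68L$. Otherwise apply Lemma 6 to $V_i=k(\cdot,X_i)-k(\cdot,Y_i)$, whose covariance is at most $4\Sigma_0$. ∎

### 3.4 Proof of Theorem 1

Since $2-2k(x,y)\le|x-y|^2/d$, every unit vector of $\mathcal H$ is a $d^{-1/2}$-Lipschitz function. By the Gaussian Poincaré inequality its variance is at most $1/d$. Thus $\|K\|_{\rm op}\le1/d$, and $\|K\|_{\rm HS}^2\le\|K\|_{\rm op}\operatorname{tr}K\le1/d$. Feasible families have $\sum_j\|f_j\|^2\le1$, so together with (5),

$$\rho^2\le\min\{\|K\|_{\rm op},\psi(K)^2\}\le\frac1d\min\Big\{1,\frac{L+\sqrt{dL}}N\Big\}.$$

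For the converse, use the orthonormal functions $s_j(x)=\operatorname{sign}(x_j)$. The standard bivariate normal density multiplied by $e^{-(x-y)^2/(2d)}$ equals $(1+2/d)^{-1/2}$ times a centered normal density with correlation $1/(d+1)$. Hence

$$\mathcal E(s_j)=(1+2/d)^{-d/2}\,\frac2\pi\arcsin\frac1{d+1}\ge\frac1{\pi ed}.$$

The family $(\sqrt\gamma\,s_j)_{j\le d}$ with $\gamma=\min\{1/d,\sqrt{L/d}/N\}$ is feasible. So is the single function $\sqrt{\min\{1,L/N\}}\,s_1$. These two choices match the upper bound on $\rho^2$, and Theorem 2 applies.

Finally let $P=Q=P_0$. Then $\mathrm{MMD}_{n,m}^2=\sum_{i,j}c_ic_jk_0(Z_i,Z_j)$, where $(Z_i)$ is the pooled sample and $c_i\in\{1/n,-1/m\}$. Put $\sigma:=\sum_ic_i^2\ge1/N$. Since $\|\mu_{P_0}\|_{\mathcal H}^2=(1+2/d)^{-d/2}\le3^{-1/2}$, we have

$$k_0(x,x)\ge(1-3^{-1/4})^2>1/18.$$

The diagonal terms therefore contribute at least $\sigma/18$. The remaining sum is centered, with variance at most $2\sigma^2\|K\|_{\rm HS}^2\le2\sigma^2/d$. By Chebyshev's inequality, $\mathrm{MMD}_{n,m}^2\ge\sigma/36$ with probability $1-O(1/d)$. ∎

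## 4 Discussion

A single variational problem determines the minimax error of MMD estimation over bounded densities. Its feasible points yield nearly least favorable priors, and its dual yields the feature map of a rate-optimal estimator.

We have not tried to optimize the constants $13$ and $300$. The general estimator uses $P_0$, and we make no claim about its running time. Corollary 4(ii) removes the dependence on $P_0$ for bounded kernels above an explicit sample size.

Every pair $(P,Q)$ belongs to one of our classes, namely $\mathcal P_1$ with $P_0=(P+Q)/2$. It remains open to find an equally general formula when $P$ and $Q$ range over neighborhoods of two different distributions.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 2006.

[2] G. Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

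[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] L. Chamakh and Z. Szabó. Keep it tighter: a story on analytical mean embeddings. arXiv:2110.09516.

[5] J. Chhor and A. Carpentier. Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. arXiv:2012.13766.

[6] J. Cribeiro-Ramallo, F. Kalinke, and Z. Szabó. Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.

[7] R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, 17, 1966.

[8] D. Gogolashvili. Minimax estimation of kernel Stein discrepancy: trace versus Hilbert–Schmidt scales. arXiv:2607.03367.

[9] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.

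[10] S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. *Ann. Statist.*, 48, 2020.

[11] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[12] G. Lugosi and S. Mendelson. Near-optimal mean estimators with respect to general norms. arXiv:1806.06233.

[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Lecture Notes in Math.* 1206, Springer, 1986.

[14] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

[15] R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.*, 19, 1974.

[16] S. Singh, B. Sriperumbudur, and B. Póczos. Minimax estimation of quadratic Fourier functionals. arXiv:1803.11451.

[17] I. Tolstikhin, B. Sriperumbudur, and B. Schölkopf. Minimax estimation of maximum mean discrepancy with radial kernels. *NIPS*, 2016.

## A Estimating the norm of a mean: proof of Lemma 6

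Block averages, symmetrization and concentration of a count of bad blocks are standard tools in heavy-tailed mean estimation [10, 12]. We apply them to a bilinear statistic.

Let $M:=4\lceil8L\rceil$, so that $32L\le M\le34L$. Form $2M$ disjoint blocks of size $\lfloor N/(2M)\rfloor\ge N/(4M)$, with averages $W_1,W_1',\dots,W_M,W_M'$. Let $\Gamma$ be the covariance of one block average. Then

$$\tau^2:=\|\Gamma\|_{\rm op}+\frac{4\|\Gamma\|_{\rm HS}}{\sqrt M}\le\frac{4M\|\Sigma\|_{\rm op}+16\sqrt M\,\|\Sigma\|_{\rm HS}}N\le136\,\psi(\Sigma)^2.$$

For $I\subset\{1,\dots,M\}$ of size $M/2$, put $s_I:=\frac4{M^2}\big\langle\sum_IW_i,\sum_IW_i'\big\rangle$. The estimator is

$$\hat s:=\max_{|I'|=3M/4}\ \min_{I\subset I',\,|I|=M/2}s_I,\qquad\hat F:=\sqrt{\max\{\hat s,0\}}.$$

**A uniform bound in expectation.** Let $z_i=W_i-\theta$ and $z_i'=W_i'-\theta$, and let $\varepsilon_i$ be independent random signs. For any bounded set $\mathcal U$, symmetrization and contraction [3, Chapter 11] give

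$$\mathbb E\sup_{u\in\mathcal U}\sum_i|\langle u,z_i\rangle|\le M\sup_{u\in\mathcal U}\|\Gamma^{1/2}u\|+2\,\mathbb E\sup_{u\in\mathcal U}\Big\langle u,\sum_i\varepsilon_iz_i\Big\rangle.\tag{13}$$

Taking $\mathcal U$ to be the image of the unit ball under $\Gamma^{1/2}$ gives

$$\mathbb E\max_I\Big\|\Gamma^{1/2}\sum_Iz_i\Big\|\le M\|\Gamma\|_{\rm op}+2\sqrt M\,\|\Gamma\|_{\rm HS}.$$

Now condition on $(z_i)$ and apply (13) to $(z_i')$, with $\mathcal U=\{\sum_Iz_i\}_I$. The last supremum in (13) is at most $\sum_i|\langle z_i,\sum_j\varepsilon_jz_j'\rangle|$, whose expectation is at most $M^{3/2}\|\Gamma\|_{\rm HS}$. Hence

$$\mathbb E\max_I\Big|\Big\langle\sum_Iz_i,\sum_Iz_i'\Big\rangle\Big|\le M^2\|\Gamma\|_{\rm op}+4M^{3/2}\|\Gamma\|_{\rm HS}=M^2\tau^2.$$

Also $\mathbb E|\langle\theta,z_i\rangle|\le\|\theta\|\tau$. Expanding $s_I$, we conclude that

$$\mathbb E\max_I\big|s_I-\|\theta\|^2\big|\le4\|\theta\|\tau+4\tau^2.$$

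**High confidence.** Put $t:=8\|\theta\|\tau+8\tau^2$. Let $\Delta$ be the least number of indices that must be deleted so that every remaining $I$ of size $M/2$ has $|s_I-\|\theta\|^2|\le t$. By Markov's inequality, $\mathbb P\{\Delta=0\}\ge1/2$.

Changing one pair $(W_i,W_i')$ changes $\Delta$ by at most $1$. McDiarmid's inequality [3, Theorem 6.2] therefore bounds each tail $\mathbb P\{\pm(\Delta-\mathbb E\Delta)\ge x\}$ by $e^{-2x^2/M}$. The lower tail gives $\mathbb E\Delta\le\sqrt{M\log(2)/2}\le M/8$. The upper tail then gives $\mathbb P\{\Delta>M/4\}\le e^{-M/32}\le\delta$.

Suppose $\Delta\le M/4$, and let $I_0$ consist of $3M/4$ undeleted indices. The choice $I'=I_0$ shows $\hat s\ge\|\theta\|^2-t$. Every $I'$ of size $3M/4$ shares at least $M/2$ indices with $I_0$, so $\hat s\le\|\theta\|^2+t$.

If $\|\theta\|>8\tau$, then $|\hat F-\|\theta\||\le t/\|\theta\|\le9\tau$. Otherwise $|\hat F-\|\theta\||\le\sqrt t\le9\tau$. Since $9\sqrt{136}<105$, the lemma follows. ∎

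## B Radial kernels: proof of Theorem 5

In this appendix constants may depend on $d$. Put $J:=\lfloor N^2/L\rfloor\ge N^2/(2L)$. Extend functions by zero outside the cube, and let $\hat f(\omega)=\int f(x)e^{-2\pi i\omega\cdot x}dx$. The condition on $\nu$ in (3) makes $k$ integrable and justifies Fubini's theorem, which gives

$$\mathcal E(f)=\int S(|\omega|)\,|\hat f(\omega)|^2\,d\omega,\qquad f\in\mathcal B.$$

The function $S$ is positive and decreasing. By Theorem 2 it suffices to show $\rho^2\asymp(aL+b\sqrt L)/N$.

**Upper bound.** Take a feasible family and split $\sum_j\mathcal E(f_j)$ into three frequency ranges.

* *Low frequencies, $|\omega|\le1$.* We have $\hat f_j(\omega)=\int f_j(x)(e^{-2\pi i\omega\cdot x}-1)\,dx$ and $\max_j\|f_j\|^2\le L/N$. Bessel's inequality gives $\sum_j|\hat f_j(\omega)|^2\lesssim|\omega|^2L/N$. This range contributes $\lesssim aL/N$.
* *Middle frequencies, $1<|\omega|\le J^{1/d}$.* The corresponding convolution operator on $L^2([0,1]^d)$ has norm at most $S(1)\le(d+2)a$. By Plancherel's identity, its squared Hilbert–Schmidt norm is at most the integral of $S(|\omega|)^2$ over this range, which is $\lesssim b^2$. By (5), the contribution is $\lesssim(aL+b\sqrt L)/N$.
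* *High frequencies, $|\omega|>J^{1/d}$.* Since $\sum_j\|f_j\|^2\le1$, the contribution is at most $S(J^{1/d})\le b/\sqrt J\lesssim b\sqrt L/N$.

**Lower bound.** Let $\chi$ be the indicator of the cube. Then $|\hat\chi(\omega)|\ge(2/\pi)^d$ for $|\omega|\le1/2$.

The single function $f=\sqrt{L/N}\,\operatorname{sign}(x_1-\frac12)$ is feasible. For $|\omega|\le1/2$ it satisfies $|\hat f(\omega)|=\sqrt{L/N}\,|\tan(\pi\omega_1/2)\,\hat\chi(\omega)|$. Hence

$$\rho^2\gtrsim\frac LN\int_0^{1/2}u^{d+1}S(u)\,du\ge2^{-d-2}\,\frac{aL}N.$$

For the second term, list one vector from each pair $\pm z\in\mathbb Z^d\setminus\{0\}$ as $z_1,z_2,\dots$, in order of length. Then $|z_1|=1$, and $|z_j|^d\le qj$ for some integer $q=q(d)$. Put $S_j:=S(|z_j|)$ and $\tilde b^2:=\sum_{j\le J}S_j^2$. Grouping the terms of $b^2$ into blocks of length $q$ gives $b^2\le2q\,\tilde b^2$.

With $c:=\sqrt L/(N\tilde b)$, consider the orthogonal family

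$$\sqrt{cS_j}\,\cos(2\pi z_j\cdot x),\qquad\sqrt{cS_j}\,\sin(2\pi z_j\cdot x),\qquad j\le J.$$

Its squares sum to $c\sum_jS_j\le c\sqrt J\,\tilde b\le1$. The second sum in (2) is at most $N^2c^2\tilde b^2/2=L/2$. The family is therefore feasible.

Its $j$-th pair has total value $cS_j\int S(|\omega|)\,|\hat\chi(\omega-z_j)|^2\,d\omega$. On the ball of radius $1/4$ centered at $z_j-z_j/(4|z_j|)$ we have $|\omega|\le|z_j|$ and $|\omega-z_j|\le1/2$, so the integral is $\gtrsim S_j$. Summing over $j$ gives $\rho^2\gtrsim c\,\tilde b^2\gtrsim b\sqrt L/N$. ∎
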